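\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\dsm}{\textsc{DivorceSM}}
\newcommand{\bit}{\textsc{Bipartite Independent Transversal}}
\newenvironment{claimproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\title{A Short Proof that Reaching Stable Marriage via Divorces\\ is Hard for Incomplete Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divorce, in the sense of Knuth, marries the two agents of a blocking pair and also marries their former partners.
The \dsm{} problem asks whether divorces can turn a given matching into a stable one.
Chen~\cite{Chen} proved that it is NP-hard for incomplete and strict preferences.
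We give a short proof of this theorem.
It uses one gadget, adapted from Chen's vertex gadget, and the mirror image of this gadget.
The analysis of arbitrary divorce sequences is replaced by a single observation: a divorce cannot leave all men, or all women, with their last choices.
The same construction yields Chen's two other hardness results for incomplete preferences, namely W[1]-hardness for the number~$\kappa$ of allowed divorces and NP-hardness for lists of constant length.
It lowers the list length from eight to five and, under the Exponential Time Hypothesis, rules out running time $f(\kappa)\cdot n^{o(\kappa)}$ for $n$ agents per side.
\end{abstract}

\section{Introduction}

An instance of \textsc{Stable Marriage} consists of $n$ men and $n$ women, each of whom ranks some or all agents of the other sex.
A man and a woman \emph{block} a matching if both would rather be with each other than with their partners, and a matching without blocking pairs is \emph{stable}.

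Stable matchings always exist, by the theorem of Gale and Shapley~\cite{GS}.
Knuth~\cite{Knuth} asked whether one can always be obtained from a given matching by local repairs, called \emph{divorces}: a blocking pair marries, and so do the two agents it leaves behind.
Tamura~\cite{Tamura} and Tan and Su~\cite{TanSu} found matchings for which this is impossible.
This leads to the problem \textsc{Reaching Stable Marriage via Divorces} (\dsm) of recognizing the matchings for which it is possible.
Its complexity was posed as an open question in~\cite{Manlove,CCM}, and Chen~\cite{Chen} obtained the first hardness result.

\paragraph{Our contributions.}
We give a short, self-contained proof of Chen's main theorem.

\begin{theorem}[Chen~\cite{Chen}]\label{thm:np}
\dsm{} is NP-hard for incomplete and strict preferences.
\end{theorem}

Our construction has four types of preference lists and works for any instance of an independent transversal problem in bipartite graphs.
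Applying it to two standard families of such instances gives the other two hardness results of~\cite{Chen}, each with a better bound.

\begin{theorem}\label{thm:w1}
For incomplete and strict preferences, deciding whether a stable matching is reachable by at most $\kappa$ divorces is W[1]-hard with respect to~$\kappa$.
Unless the Exponential Time Hypothesis (ETH) fails, it cannot be decided in $f(\kappa)\cdot n^{o(\kappa)}$ time for any computable function~$f$.
\end{theorem}

Thus, under the ETH, the exponent of the $n^{O(\kappa)}$-time exhaustive search from~\cite{Chen} is optimal up to a constant factor.

\begin{theorem}\label{thm:five}
\dsm{} with strict preferences is NP-hard even if every preference list has length at most five.
\end{theorem}

\paragraph{Related work.}
The only earlier proof of Theorem~\ref{thm:np} that we know is Chen's reduction from \textsc{Clique}~\cite{Chen}.
It has a vertex gadget and an edge gadget, each with its own selectors, and sixteen types of preference lists in total.
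For clique size~$h$, it shows that a successful sequence of divorces selects at least $\binom h2$ edges and at most $h$ vertices.
This takes eight auxiliary statements, mostly about how particular pairs can be formed or dissolved, followed by a counting argument.
That reduction also gives W[1]-hardness, with $\kappa=\Theta(h^2)$.
Hardness for lists of length eight is proved there by a second reduction.

Our gadget is taken from that work.
It is Chen's vertex gadget with a single group of selectors, in which we reorder two lists and move the links to other gadgets to different agents.
Its four intended divorces pass through the same matchings as in~\cite{Chen}, and the use of blocking pairs between gadgets to test consistency also comes from there.
What is new is the mirrored way of combining the gadgets and the last-choice invariant, which follows from the reordering.
Together they remove the edge gadget, the upper bound on the number of selections, and the tracking of individual pairs.

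If the abandoned partners stay single, then some stable matching can always be reached, as Roth and Vande Vate~\cite{RVV} showed.
Hoefer and Wagner~\cite{HW} proved that reaching a \emph{prescribed} stable matching is NP-hard in that model.
We use neither result.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:np} contains the whole proof of Theorem~\ref{thm:np}.
Theorems~\ref{thm:w1} and~\ref{thm:five} are derived in Section~\ref{sec:param}.
Section~\ref{sec:open} lists questions that we leave open.

\section{Preliminaries}\label{sec:prelim}

We work in the model of~\cite{Chen} and write $[k]=\{1,\dots,k\}$.

\paragraph{Stable Marriage (SM).}
An SM instance has a set $U$ of $n$ men and a set $W$ of $n$ women.
Every agent has a \emph{preference list}, that is, a strict order~$\succ$ on a subset of the other sex.
The agents on the list are \emph{acceptable} to its owner, and acceptability is mutual.
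The best and the worst entry of a list are its owner's \emph{first choice} and \emph{last choice}.

A \emph{matching}~$M$ is a set of disjoint acceptable pairs, and $M(a)$ denotes the partner of agent~$a$.
It is \emph{perfect} if every agent has a partner.
An acceptable pair $\{u,w\}\notin M$ \emph{blocks}~$M$ if each of $u$ and $w$ is unmatched or prefers the other to its partner.
If no pair blocks~$M$, then $M$ is \emph{stable}.

\paragraph{Reachable matchings and divorce operations.}
Suppose that $\{u,w\}$ blocks~$M$ and that $M(u)$ and $M(w)$ exist and are acceptable to each other.
Then the \emph{divorce by $\{u,w\}$} replaces the pairs $\{u,M(u)\}$ and $\{M(w),w\}$ with $\{u,w\}$ and $\{M(w),M(u)\}$.
A matching is \emph{reachable} from~$M_0$ if it arises from $M_0$ by zero or more divorces.
If $M_0$ is perfect, then so is every matching reachable from it.

\paragraph{Central problem.}
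We consider the following decision problem.
\begin{quote}
\textsc{Reaching Stable Marriage via Divorces} (\dsm)\\
\emph{Input:} An SM instance, whose lists may be incomplete, and a matching~$M_0$.\\
\emph{Question:} Is some stable matching reachable from~$M_0$?
\end{quote}

\section{NP-hardness for \dsm}\label{sec:np}

We reduce from \textsc{Satisfiability}, which we first rephrase in the usual way as a graph problem.
\begin{quote}
\bit\\
\emph{Input:} A bipartite graph $G$ with sides $L$ and $R$, and a partition of its vertices into nonempty \emph{classes} $V_1,\dots,V_k$, each contained in $L$ or in~$R$.\\
\emph{Question:} Does $G$ have an \emph{independent transversal}, that is, an independent set with exactly one vertex from each class?
\end{quote}

\begin{lemma}\label{lem:sat}
\bit{} is NP-hard.
\end{lemma}

\begin{proof}
Take a CNF formula with nonempty clauses.
For each clause, put into $L$ a class with one vertex for each literal of the clause.
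For each variable~$z$, put the class $\{z,\bar z\}$ into~$R$.
Join each vertex of $L$ to the complementary literal in~$R$.
Picking one vertex per class amounts to picking a truth assignment and one literal from each clause.
The picked vertices are independent exactly if all these literals are true.
\end{proof}

The reduction to \dsm{} has one gadget per class and rests on two ideas.
\begin{itemize}
\item[--] A gadget selects a vertex by separating an agent of that vertex from its first choice.
In a stable matching, a gadget can avoid selecting only by giving all its agents of one sex their last choices.
No divorce has this outcome.
\item[--] The gadgets for $R$ are built like those for $L$, but with the sexes exchanged.
A selected vertex of $L$ therefore yields a dissatisfied woman, and a selected vertex of $R$ yields a dissatisfied man.
If the two vertices are adjacent, these agents block.
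\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $(G,V_1,\dots,V_k)$ be an instance of \bit, and let $N(v)$ denote the neighborhood of a vertex~$v$.
Throughout, $j$ ranges over $\{0,1\}$.
The \emph{gadget} of class~$V_i$ consists of
\[
\text{the \emph{inner} agents } s_i^j \text{ and } x_v^j \ (v\in V_i),
\qquad
\text{the \emph{outer} agents } t_i^j \text{ and } y_v^j \ (v\in V_i).
\]
If $V_i\subseteq L$, then the inner agents are men and the outer agents are women.
If $V_i\subseteq R$, then the inner agents are women and the outer agents are men.
For $i\in[k]$ and $v\in V_i$, the preference lists are as follows, where $\langle\cdots\rangle$ lists a set of agents in an arbitrary order.
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{r@{\ }l@{\qquad}r@{\ }l}
x_v^j\colon & y_v^{1-j}\succ t_i^j\succ \boxed{y_v^j}\,, &
y_v^j\colon & \boxed{x_v^j}\succ \langle y_{v'}^j \mid v'\in N(v)\rangle\succ x_v^{1-j}\succ s_i^j,\\
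s_i^j\colon & \boxed{t_i^j}\succ \langle y_{v'}^j \mid v'\in V_i\rangle\succ t_i^{1-j}, &
t_i^j\colon & s_i^{1-j}\succ \langle x_{v'}^j \mid v'\in V_i\rangle\succ \boxed{s_i^j}\,.
\end{array}
\]
Acceptability is mutual.
Every acceptable pair consists of a man and a woman, since every edge of $G$ joins $L$ to~$R$.

\medskip
\noindent\textbf{Initial matching $M_0$.}
It consists of all pairs $\{x_v^j,y_v^j\}$ and $\{s_i^j,t_i^j\}$, as marked by the boxes, and is perfect.
The construction takes polynomial time.

\medskip
We need one fact about reachable matchings and one about reachable stable matchings.

\begin{claim}\label{cl:reach}
Every matching $M$ reachable from $M_0$ has the following properties.
\begin{enumerate}[(1)]
\item Each pair of $M$ consists of an inner and an outer agent of the same gadget.
\item In each gadget, some inner agent is not matched to its last choice.
\end{enumerate}
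\end{claim}

\begin{claimproof}
(1) The inner agents of a gadget accept only outer agents of that gadget, and the two groups have the same size.
As $M$ is perfect, it matches these groups to each other.

(2) This holds for $M_0$ because of~$s_i^0$.
By~(1), applied before and after it, a divorce changes only one gadget, and its blocking pair contains an inner agent of that gadget.
This agent gets a strictly better partner, who is therefore not its last choice.
So every divorce preserves~(2).
\end{claimproof}

We say that a matching $M$ \emph{selects} a vertex $v$ if $M(y_v^0)\neq x_v^0$.

\begin{claim}\label{cl:stable}
Every stable matching $M$ reachable from $M_0$ selects at least one vertex of each class.
\end{claim}

\begin{claimproof}
Suppose that $\{x_v^0,y_v^0\}\in M$ for all $v\in V_i$.
Then $t_i^0$ is matched to $s_i^0$ or to~$s_i^1$.
In the first case $\{x_v^0,t_i^0\}$ would block~$M$ for any $v\in V_i$, so $M(s_i^1)=t_i^0$.
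Now the only partner left for $s_i^0$ is~$t_i^1$, and then the only partner left for $x_v^1$ is~$y_v^1$, for each $v\in V_i$.
Thus all inner agents of the gadget have their last choices, contrary to Claim~\ref{cl:reach}(2).
\end{claimproof}

We now show that $G$ has an independent transversal if and only if a stable matching is reachable from~$M_0$.

\medskip
For the ``only if'' direction, let $S$ be an independent transversal.
For each $i\in[k]$, with $S\cap V_i=\{v\}$, we perform four divorces.
\begin{enumerate}[(i)]
\item For $j=0,1$, divorce by $\{x_v^j,t_i^j\}$.
Both agents improve on their last choices, and their former partners form the acceptable pair $\{s_i^j,y_v^j\}$.
\item Then, for $j=0,1$, divorce by $\{x_v^j,y_v^{1-j}\}$.
Agent $x_v^j$ moves up to its first choice, agent $y_v^{1-j}$ improves on its last choice, and their former partners form the acceptable pair $\{s_i^{1-j},t_i^j\}$.
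\end{enumerate}
After these $4k$ divorces, every outer agent has its first choice, except the agents $y_v^j$ with $v\in S$.
Every acceptable pair contains an outer agent, so a blocking pair would contain such a~$y_v^j$.
This agent ranks only $x_v^j$ and the agents $y_{v'}^j$ with $v'\in N(v)$ above its partner~$x_v^{1-j}$.
All of them have their first choices: $x_v^j$ by~(ii), and $y_{v'}^j$ because $v'\notin S$.
Hence the matching is stable.

\medskip
For the ``if'' direction, let $M$ be a stable matching reachable from~$M_0$.
By Claim~\ref{cl:stable}, we can pick one selected vertex from each class.
For a selected vertex~$v$, Claim~\ref{cl:reach}(1) gives $M(y_v^0)\in\{x_v^1,s_i^0\}$, where $v\in V_i$.
So $y_v^0$ prefers every $y_{v'}^0$ with $v'\in N(v)$ to its partner.
If two selected vertices $v$ and $v'$ were adjacent, then $\{y_v^0,y_{v'}^0\}$ would therefore block~$M$.
Hence the picked vertices form an independent transversal.
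The theorem follows from Lemma~\ref{lem:sat}.
\end{proof}

\section{Parameterizations}\label{sec:param}

The remaining theorems use the construction of Section~\ref{sec:np} unchanged.
Only the graph $G$ is chosen differently.

\subsection{Max.\ number $\kappa$ of divorces allowed}

Deciding whether a graph $H$ has a clique of size~$h$ is W[1]-hard with respect to~$h$~\cite{DF}.
Under the ETH, it cannot be done in $f(h)\cdot|V(H)|^{o(h)}$ time for any computable~$f$~\cite{CHKX}.
We pass from $H$ to $G$ by the standard reduction to \textsc{Multicolored Biclique} (see~\cite[Lemma~B.1]{DM}), with edges and non-edges between the two sides exchanged.

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
Given $H$ and $h$, create for each $i\in[h]$ a class $\{\ell_{i,z}\mid z\in V(H)\}$ in $L$ and a class $\{r_{i,z}\mid z\in V(H)\}$ in~$R$.
Join $\ell_{i,z}$ and $r_{i',z'}$ if either $i=i'$ and $z\neq z'$, or $i\neq i'$ and $\{z,z'\}\notin E(H)$.
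The second case includes $z=z'$.
The independent transversals are then exactly the sets $\{\ell_{i,z_i},r_{i,z_i}\mid i\in[h]\}$ for which $z_1,\dots,z_h$ are distinct and pairwise adjacent in~$H$.

Apply the construction of Section~\ref{sec:np}, with $k=2h$, and set $\kappa=4k=8h$.
If $H$ has a clique of size~$h$, then $\kappa$ divorces suffice to reach a stable matching.
Otherwise no stable matching is reachable at all.
This proves W[1]-hardness.
The lower bound under the ETH follows because $\kappa$ is linear in~$h$ and there are $n=4h(|V(H)|+1)$ agents of each sex.
\end{proof}

\subsection{Max.\ length $d$ of the preference lists}

\textsc{Satisfiability} remains NP-hard if each clause has at most three literals and each literal occurs at most twice; see Tovey~\cite{Tovey} and~\cite[Proposition~9.3]{Pap}.

\begin{proof}[Proof of Theorem~\ref{thm:five}]
For such a formula, the graph from Lemma~\ref{lem:sat} has classes of size at most three and maximum degree at most two.
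The lists of $x_v^j$ and $y_v^j$ have lengths $3$ and $3+|N(v)|$, and those of $s_i^j$ and $t_i^j$ have length $2+|V_i|$.
All these numbers are at most five.
\end{proof}

\section{Open questions}\label{sec:open}

Chen~\cite{Chen} asked whether \dsm{} is hard for complete preferences and whether it belongs to~NP.
Our proof settles neither question.
In particular, Claim~\ref{cl:reach}(1) depends on the lists being incomplete.
We also do not know whether Theorem~\ref{thm:five} extends to lists of length three or four.

\end{document}
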